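# Unregularized Matrix Factorization for Warm-Started Matrix Completion: The Sharp Basin of Attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low-rank models in recommendation and language processing are often refit from a warm start, by running gradient descent on the observed entries. However, existing guarantees for this step penalize large rows of the factors, prescribe a particular initialization, or require a very small initial error. Sun and Luo (2016) asked whether control of the row norms is really needed for the local geometry. We settle this question with matching bounds. Consider an incoherent $n\times n$ matrix of bounded rank and condition number, with entries observed with probability $p\gtrsim(\log n)/n$. We prove that the unregularized loss has no spurious stationary point within relative distance of order $\min\{1,p\sqrt n\}$ of the truth, and that gradient descent converges linearly from every point of this ball. Earlier arguments for arbitrary warm starts stop at radius $\sqrt p$. Furthermore, our radius is sharp at every rank: for $p\le n^{-1/2}$, changing a single row of the exact solution at this scale can send gradient flow to infinity. Thus, row-norm control can be dropped on a neighborhood of constant size exactly when the number of observations is at least of order $n^{3/2}$.

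**Key words:** matrix completion, matrix factorization, warm start, implicit regularization, nonconvex optimization

## 1. Introduction

Matrix factorization is a standard way to learn from partially observed interactions. Platforms factorize rating matrices to recommend products (Koren et al. 2009), and word embeddings are obtained by factorizing co-occurrence statistics (Pennington et al. 2014). Such models are often initialized with factors from an earlier period or a related domain, and then refit by gradient descent on the squared error. These warm starts may be accurate on average and yet badly wrong for a few users or words.

Unfortunately, this is where the theory is weakest. The sampled loss resembles the fully observed loss only when no row of the factors is too large, so most analyses add a row-wise penalty or projection. After establishing a benign local geometry with such a penalty, Sun and Luo (2016, §1.4) wrote that "an open question is whether the row-norm requirement is needed for the local geometry when $|\Omega|$ is large," where $\Omega$ is the set of observed entries. They also asked why algorithms keep row norms under control on their own. The second question has since been answered for particular initializations. The first concerns every point near the truth.

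A heuristic calculation suggests the answer. Take the all-ones matrix, and let $d=np$ be the expected number of observations per row. Change one row factor from $1$ to $-t$, and re-optimize the factor of each column observed in that row. Each such column contributes about

$$\min_y\ \tfrac12\big[(ty+1)^2+d(y-1)^2\big]=\frac{d(t+1)^2}{2(t^2+d)}$$

to the loss. This is nearly quadratic for $t\ll\sqrt d$, which is the range covered by convexity arguments. For larger $t$ the columns give way and convexity is lost. Nevertheless, the loss keeps increasing until $t=d$, so the displaced columns continue to pull the row back. Past $t=d$, they push it to infinity.

We prove that $d$ is the correct scale at every rank and for every pattern of errors. Normalize the true factors to have rows of norm $O(1)$, and hence Frobenius norm of order $\sqrt n$. Our results are as follows.

- Within Frobenius distance $c\sqrt n$ of the truth, every spurious stationary point has a row of norm at least $cd$.
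- Unregularized gradient descent converges linearly from every point within distance $c\min\{d,\sqrt n\}$. It also converges from distance $c\sqrt n$ if all initial rows have norm at most $cd/\sqrt{\log n}$.
- Suppose $d\le\sqrt n$ and the smallest singular value is separated from the others. Then there is a spurious stationary point at distance $O(d)$, and gradient flow diverges from an explicit point at distance $O(d)$.

There are two main obstacles. First, beyond distance of order $\sqrt d$, gradient steps can move away from every nearby solution, so distance is not a usable potential. We instead prove a compatibility inequality between the loss and a row penalty that appears only in the analysis. Second, the barrier at $t=d$ is a fraction $1/d$ of the loss, which is smaller than the sampling fluctuations. We detect it through a change of variables that makes the loss smooth at $t=\infty$ and gives an exact formula for its slope.

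### 1.1. Related Literature

Local guarantees for factorized matrix completion usually enforce incoherence through a penalty (Keshavan et al. 2010, Sun and Luo 2016) or a projection (Chen and Wainwright 2015, Zheng and Lafferty 2016). With a row penalty, the landscape is also globally benign (Ge et al. 2016, 2017, Chen and Li 2019).

A second line of work removes the penalty by following a specific trajectory. Leave-one-out arguments cover spectral initialization (Ma et al. 2020, Chen et al. 2020) and small initialization (Kim and Chung 2023, Ma and Fattahi 2024). They do not apply to an arbitrary warm start. To our knowledge, the largest relative radius established for arbitrary warm starts without row control is $\sqrt p$, up to logarithmic factors; see Wei et al. (2020) for Riemannian gradient methods. We enlarge it by a factor $\sqrt{np}$, until it reaches a constant. Work on the optimal dependence of the sample size on the rank (e.g., Cai et al. 2026) is complementary, and we do not optimize that dependence.

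On the negative side, spurious minima are known for designed or semi-random observation patterns (Cheng and Ge 2018, Yalcin et al. 2022). Closest to our lower bounds, Dai et al. (2011) identified barriers that block subspace descent in matrix completion, and Josz and Li (2023) studied spurious local minima at infinity. We show that such barriers arise with high probability under uniform sampling, and we determine their distance from the truth.

Our proofs use several known devices. The spectral mixing bound is from Bhojanapalli and Jain (2014) and Chen and Li (2019). Alignment over invertible matrices is used by Ma et al. (2021), and the approximate conservation of balance is due to Du et al. (2018). Separating a small set of rows, and bounding higher-order terms by pairing the $\ell_{2,1}$ and $\ell_{2,\infty}$ norms, appears in the quadratic compatibility analysis of Xu et al. (2021). There, a group-sparse penalty confines the error to a cone, whereas our objective has no penalty.

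## 2. Problem Formulation

We describe the completion problem (§2.1) and the dynamics that we study (§2.2).

**Notation.** We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\operatorname{dist}$ for Frobenius distance. Row $u$ of a matrix $Z$ is the column vector $Z_u$, and $\|Z\|_{2,\infty}=\max_u\|Z_u\|$. The Frobenius inner product and norm restricted to the entries in $\Omega$ are $\langle\cdot,\cdot\rangle_\Omega$ and $\|\cdot\|_\Omega$.

### 2.1. Matrix Completion

Let $M\in\mathbb R^{n\times n}$, with $n\ge3$, have rank $r$ and singular values $\sigma_1\ge\dots\ge\sigma_r$. We scale $M$ so that $\sigma_r=n$, and fix a factorization

$$M=UV^T,\qquad U^TU=V^TV=\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_r).$$

Each entry belongs to $\Omega$ independently with probability $p$, and $d=np$. Stacking the factors as $Z=(X;Y)\in\mathbb R^{2n\times r}$ and $Z^*=(U;V)$, the unregularized loss is

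$$f(Z)=\tfrac12\|XY^T-M\|_\Omega^2 .$$

A stationary point of $f$ is *spurious* if $XY^T\ne M$. The exact factorizations are $Z^*_Q=(UQ;VQ^{-T})$ with $Q$ invertible. We write $\mathcal S_k=\{Z^*_Q:\|Q\|\le k,\ \|Q^{-1}\|\le k\}$.

We view $\Omega$ as a bipartite graph on the $2n$ rows of $Z$, with biadjacency matrix $A$. We write $u\sim v$ for adjacent vertices, and $M_{uv}$ for the entry on their edge.

### 2.2. Warm Starts

Given $Z_0$, gradient descent iterates $Z_{t+1}=Z_t-\eta\nabla f(Z_t)$, and gradient flow solves $\dot Z=-\nabla f(Z)$. Neither uses a penalty, a projection, a balancing term or fresh samples. A *descent path* is any continuous path along which $f$ does not increase.

## 3. Convergence without Row-Norm Control

We give our assumptions (§3.1) and the convergence theorem (§3.2). We then present the inequality behind it (§3.3) and its consequence for stationary points (§3.4).

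### 3.1. Assumptions

**Assumption 1.** The true factors satisfy $\|Z^*\|_{2,\infty}\le\nu$.

If $M$ is $\mu$-incoherent with condition number $\kappa$, we may take $\nu^2=\mu r\kappa$. Conversely, Assumption 1 gives $1\le r\le\nu^2$, $\sigma_1\le\nu^2n$ and $|M_{uv}|\le\nu^2$. Throughout, $c$, $C$ and the constants in $O(\cdot)$ are positive, depend only on $\nu$, and may change between occurrences.

**Definition 1.** Let $C_0$ be a large absolute constant and $\epsilon_0=C_0\nu\sqrt{(\log n)/d}$. The set $\Omega$ is *regular* if:

- (R1) every vertex has degree at most $2d$;
- (R2) $\|A-p\mathbf 1\mathbf 1^T\|\le C_0\sqrt d$;
- (R3) $(1-\epsilon_0)p\Sigma\preceq\sum_{v\sim u}Z_v^*Z_v^{*T}\preceq(1+\epsilon_0)p\Sigma$ for every vertex $u$;
- (R4) two distinct vertices have at most $C_0(pd+\log n)$ common neighbors.

**Assumption 2.** We have $d\ge C\log n$ for a sufficiently large $C$, and $\Omega$ is regular.

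At this sampling rate, regularity holds with probability at least $1-n^{-10}$ (Lemma 6). Both assumptions are in force from now on. All further arguments are deterministic, so the warm start may depend on $\Omega$ in any way.

### 3.2. Main Result

**Theorem 1.** *Let $L=\|Z_0-Z^*\|_F$, let $\tau\ge\|Z_0\|_{2,\infty}$, and put $\ell=\log(e+L^2/\tau^2)$. Suppose that*

$$L\le c\sqrt n,\qquad C\sqrt\ell\le\tau\le\frac{cd}{\sqrt\ell},\qquad 0<\eta\le\frac{c}{d\tau^2}.$$

*Then, for all $t\ge0$, gradient descent satisfies $\|Z_t\|_{2,\infty}\le2\tau$ and*

$$\|X_tY_t^T-M\|_F\le C\sqrt n\,L\exp\Big(-\frac{c\,\eta d\,t}{(1+\tau^2/d)^2}\Big).$$

*The same holds for gradient flow, with $\eta t$ replaced by time.*

The proof is in Appendix B. Two choices of $\tau$ are of particular interest.

**Corollary 1.** *Gradient descent with a suitable constant step size recovers $M$ at a linear rate in each of the following cases.*

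*(a) $\|Z_0-Z^*\|_F\le c\min\{d,\sqrt n\}$.*

*(b) $\|Z_0-Z^*\|_F\le c\sqrt n$ and $\|Z_0\|_{2,\infty}\le cd/\sqrt{\log n}$.*

For (a), take $\tau=L+C$, so that $\ell\le2$. For (b), take $\tau=\max\{\|Z_0\|_{2,\infty},C\sqrt{\log n}\}$ and use $\ell=O(\log n)$.

Part (a) places no condition on individual rows. Part (b) addresses the second question of Sun and Luo. In particular, from any incoherent start with a small constant relative error, the rows remain $O(\sqrt{\log n})$, and relative accuracy $\varepsilon$ is reached in $O(\log n\cdot\log(1/\varepsilon))$ iterations.

### 3.3. A Compatibility Inequality

Let $K_0=256\nu^3$, and let $K>0$ be a random threshold with $K^2$ uniform on $[K_0^2,2K_0^2]$. Define

$$\Phi(Z)=\sum_u\mathbb E\big(\|Z_u\|^2-K^2\big)_+ .$$

This is a smoothed row penalty, which the algorithm never sees.

**Proposition 1.** *Let $\delta=1/(200\nu)$ and suppose $\operatorname{dist}(Z,\mathcal S_{3/2})\le\delta\sqrt n$. Then*

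$$\operatorname{dist}(Z,\mathcal S_2)^2\le C\big(\Phi(Z)+f(Z)/d\big).\tag{1}$$

*If in addition $\|Z\|_{2,\infty}\le\tau\le cd$, then*

$$\langle\nabla\Phi(Z),\nabla f(Z)\rangle+\frac1d\|\nabla f(Z)\|_F^2\ \ge\ \frac{c}{(1+\tau^2/d)^2}\big(f(Z)+d\,\Phi(Z)\big).\tag{2}$$

Appendix A contains the proof. Inequality (2) says that a gradient step on $f$ decreases $\Phi+4f/d$. To see why, note that a large row shrinks whenever its residuals are large. Its residuals can be small only if most of its $d$ neighbors have been displaced. Each displaced neighbor feels a restoring force of order $d$ from the rest of the graph. A row of norm $\tau\ll d$ cannot balance that force through small residuals.

### 3.4. Stationary Points

**Theorem 2.** *No spurious stationary point satisfies both $\|Z-Z^*\|_F\le c\sqrt n$ and $\|Z\|_{2,\infty}\le cd$.*

*Proof.* At a stationary point the left side of (2) vanishes, so $f=\Phi=0$. Then (1) gives $Z\in\mathcal S_2$. ∎

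## 4. Comparing Radii

We now show that these results are tight, and compare gradient descent with two standard alternatives. The lower bounds of §4.1 and §4.2 use the following condition.

**Assumption 3.** We have $d\le\sqrt n$, and either $r=1$ or $\sigma_{r-1}\ge2\sigma_r$.

### 4.1. Spurious Valleys

**Theorem 3.** *Under Assumption 3, the following hold.*

*(a) There is a spurious stationary point within distance $Cd$ of $Z^*$.*

*(b) There is an open set $\mathcal V$, containing a point within distance $Cd$ of $Z^*$, that no descent path can leave. We have $f\ge cd^2$ on $\mathcal V$, and gradient flow started in $\mathcal V$ satisfies $\|Z(t)\|_F\to\infty$.*

Reaching this valley requires no knowledge of the sample. Let $i$ maximize $|U_{ir}|$. Since $\sum_kU_{kr}^2=n$, we have $1\le|U_{ir}|\le\nu$.

**Theorem 4.** *Under Assumption 3, let $Z_0$ equal $Z^*$, except that $U_i$ is replaced by $-(8d/U_{ir})e_r$. Then $\|Z_0-Z^*\|_F\le9d$, and gradient flow from $Z_0$ enters $\mathcal V$ and diverges.*

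Both theorems are proved in Appendix C. For $d>\sqrt n$, the origin is a spurious stationary point at distance $O(\sqrt n)$. Combining these facts with Theorem 2 answers the first question of Sun and Luo.

**Corollary 2.** *If $r=1$ or $\sigma_{r-1}\ge2\sigma_r$, the distance from $Z^*$ to the set of spurious stationary points is $\Theta(\min\{np,\sqrt n\})$. It is a constant fraction of $\|Z^*\|_F$ if and only if $n^2p\gtrsim n^{3/2}$.*

### 4.2. Alternating Least Squares

Alternating least squares starts from a factor $Y$ and minimizes $f$ exactly over $X$ and $Y$ in turn. It can fail much closer to the truth than gradient descent, even from an incoherent start.

**Corollary 3.** *Under Assumption 3, there is $Y^\dagger$ with $\|Y^\dagger-V\|_F\le C\sqrt d$ and $\|Y^\dagger\|_{2,\infty}\le3\nu^2$ from which every iterate of alternating least squares has $f\ge cd^2$.*

This is also proved in Appendix C. By Corollary 1, gradient descent from $(U;Y^\dagger)$ succeeds. The start $Y^\dagger$ depends on $\Omega$, so there is no conflict with analyses that draw fresh samples at every iteration (Jain et al. 2013).

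### 4.3. Regularity Conditions

Local analyses commonly show that the negative gradient points toward a nearby solution. This property breaks down well inside our basin (see Appendix D).

**Proposition 2.** *There is $Z$ with $\|Z-Z^*\|_F\le C\sqrt d$ such that $\langle\nabla f(Z),Z-Z^*_Q\rangle<0$ whenever $\|Z_Q^*-Z^*\|_F\le c\sqrt n$.*

### 4.4. Comparison of Radii

Table 1 collects our results, with distances divided by $\|Z^*\|_F$. The first two columns explain why neither the usual regularity condition nor monotonicity of the loss can yield Theorem 1.

| Property | Regularity condition | Alternating least squares | No spurious stationary point | Gradient flow |
|---|---|---|---|---|
| Relative radius | $O(\sqrt p)$ | $O(\sqrt p)$ | $\Theta(p\sqrt n)$ | $\Theta(p\sqrt n)$ |

*Table 1. The largest ball on which each property holds or each method always succeeds, under Assumptions 1–3.*

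## 5. Conclusions

We determined how accurate a warm start must be for unregularized matrix completion. The relative radius is $\min\{1,p\sqrt n\}$, and the obstruction is a single row that is about $np$ times too large. Row norms therefore do matter below $n^{3/2}$ observations, but only at a scale far above the one that standard regularizers enforce.

Some questions remain. We treated noiseless observations and did not optimize the dependence on $\nu$. Our lower bounds assume a gap above the smallest singular value. Finally, the row bounds in Corollary 1(b) and Theorem 4 differ by a factor $\sqrt{\log n}$, although the Frobenius radius has no such gap.

## Appendix A. Compatibility Inequality

Write $R=XY^T-M$, $G=\nabla f(Z)$ and $\rho_u^2=\sum_{v\sim u}R_{uv}^2$. Then $G_u=\sum_{v\sim u}R_{uv}Z_v$ and $\sum_u\rho_u^2=4f$. By (R1) and Cauchy–Schwarz,

$$\langle Z_u,G_u\rangle=\sum_{v\sim u}R_{uv}(R_{uv}+M_{uv})\ge\tfrac12\rho_u^2-\nu^4d,\qquad \|G_u\|^2\le\rho_u^2\sum_{v\sim u}\|Z_v\|^2.\tag{3}$$

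For any direction $D=(D_X;D_Y)$,

$$\begin{aligned}\langle G,D\rangle&=\langle R,\,D_XY^T+XD_Y^T\rangle_\Omega,\\ \nabla^2f[D,D]&=\|D_XY^T+XD_Y^T\|_\Omega^2+2\langle R,D_XD_Y^T\rangle_\Omega.\end{aligned}\tag{4}$$

In the rest of this appendix, $\operatorname{dist}(Z,\mathcal S_{3/2})\le\delta\sqrt n$. Fix $K\in[K_0,\sqrt2K_0]$, and call the vertices of $H=\{u:\|Z_u\|>K\}$ *heavy*. Put

$$h=|H|,\qquad m^2=\sum_{u\in H}\|Z_u\|^2,\qquad\rho^2=\sum_{u\in H}\rho_u^2,\qquad\gamma^2=\|G\|_F^2/d.$$

**Lemma 1.** *We have $4\nu^2h\le\delta^2n$. Moreover, there is $\bar Z=(\bar U;\bar V)\in\mathcal S_2$ such that the matrix $D$, equal to $Z-\bar Z$ outside $H$ and to zero on $H$, satisfies*

$$\|D\|_F\le\delta\sqrt n,\qquad\langle D_X\bar V^T,\bar UD_Y^T\rangle\ge0 .$$

*Proof.* Let $Z^*_{Q_0}$ be a nearest point of $\mathcal S_{3/2}$. Each heavy row differs from the corresponding row of $Z^*_{Q_0}$ by at least $K-\frac32\nu\ge2\nu$, which gives the bound on $h$. Hence $U$ and $V$, with their heavy rows deleted, have smallest singular value at least $\sqrt n/2$.

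Consider $J(Q)=\sum_{u\notin H}\|Z_u-(Z_Q^*)_u\|^2$. If $J(Q)\le J(Q_0)$, the triangle inequality gives $\|Q-Q_0\|\le4\delta$ and $\|Q^{-1}-Q_0^{-1}\|\le4\delta$. So $J$ attains its minimum over invertible matrices, at a point $\bar Z\in\mathcal S_2$ with $\|D\|_F\le\delta\sqrt n$.

Differentiating along $Q(I+tE)$ for arbitrary $E$ gives $\bar U^TD_X=D_Y^T\bar V$. Therefore $\langle D_X\bar V^T,\bar UD_Y^T\rangle=\|\bar U^TD_X\|_F^2\ge0$. ∎

By (R3) and $\bar Z\in\mathcal S_2$,

$$\|\bar Z\|_{2,\infty}\le2\nu,\qquad\|D\|_{2,\infty}\le2K,\qquad\sum_{v\sim u}\bar Z_v\bar Z_v^T\succeq\frac d8I\quad\text{for all }u.\tag{5}$$

Let $\bar R=(\bar U+D_X)(\bar V+D_Y)^T-M$ and $b=\|\bar R\|_\Omega$. On edges that avoid $H$, we have $\bar R=R$. There are at most $2dh$ other edges, and $|\bar R_{uv}|\le C$ on each of them. Thus

$$2f\le b^2+\rho^2,\qquad b^2\le2f+Cdh.\tag{6}$$

**Lemma 2.** *We have $d\|D\|_F^2\le Cb^2$ and $b^2\le C(\gamma^2+dh+\sqrt d\,m\rho)$.*

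*Proof.* Write $\bar R=S_1+S_2$, where $S_1=D_X\bar V^T+\bar UD_Y^T$ and $S_2=D_XD_Y^T$. Expand $\|S_1\|_\Omega^2$. Apply (5) to the two squares, and Lemmas 1 and 7 to the cross term. Since $d$ is large,

$$\|S_1\|_\Omega^2\ge\Big(\frac d8-C\sqrt d\Big)\|D\|_F^2\ge\frac d9\|D\|_F^2 .$$

Lemma 7 and (5) also give

$$\|S_2\|_\Omega^2\le p\|D\|_F^4+C\sqrt d\|D\|_F^2\le(\delta^2d+C\sqrt d)\|D\|_F^2\le\frac d{900}\|D\|_F^2 .$$

Hence $b\ge0.3\sqrt d\|D\|_F$, which is the first claim, and $\|S_2\|_\Omega\le b/9$.

Now evaluate $\langle G,D\rangle$ by (4). Since $S_2$ vanishes on edges that meet $H$, the edges avoiding $H$ contribute at least

$$\langle\bar R,\bar R+S_2\rangle_\Omega-Cdh\ge\tfrac89b^2-Cdh.$$

Since $D$ vanishes on $H$, the remaining edges contribute, in absolute value, at most

$$\|D\|_{2,\infty}\sum_{u\in H}\|Z_u\|\sum_{v\sim u}|R_{uv}|\le2K\sqrt{2d}\,m\rho .$$

Finally, $\langle G,D\rangle\le\|G\|_F\|D\|_F\le C\gamma b\le\frac12b^2+C\gamma^2$. Rearranging proves the second claim. ∎

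The next lemma shows that heavy rows must have large residuals or displace their neighbors.

**Lemma 3.** *If $\|Z\|_{2,\infty}\le\tau$, then*

$$dh\le\frac{\rho^2}{8\nu^4}+C\|D\|_F^2,\qquad dm^2\le C\big(\rho^2+\tau^2\|D\|_F^2+\tau^2h\big).$$

*Proof.* Assume $h\ge1$. Let $\tilde Z$ be $Z$ with its heavy rows set to zero, and let $\tilde D=\tilde Z-\bar Z$. Then $\|\tilde D\|_F^2\le\|D\|_F^2+4\nu^2h\le2\delta^2n$. For $u\in H$, put $z_u=Z_u/\|Z_u\|$ and

$$T_u=\sum_{v\sim u}\langle z_u,\bar Z_v\rangle\langle z_u,\tilde Z_v\rangle .$$

Since $|\langle z_u,\tilde Z_v\rangle|\le(|R_{uv}|+\nu^2)/\|Z_u\|$ and $\|Z_u\|\ge256\nu^3$,

$$T_u\le\frac{2\nu(\sqrt{2d}\,\rho_u+2d\nu^2)}{\|Z_u\|}\le\frac{3\nu\sqrt d\,\rho_u}{\|Z_u\|}+\frac d{64}.$$

For a lower bound, take weights $w_u\ge0$ on $H$ and substitute $\tilde Z=\bar Z+\tilde D$. Use (5) for the first part. For the second part, apply Lemma 7 to each side of the bipartition. This gives

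$$\sum_{u\in H}w_uT_u\ge\Big(\frac d8-2\nu p\sqrt n\,\|\tilde D\|_F\Big)\sum_{u\in H}w_u-2C_0\nu\sqrt d\,\|w\|\,\|\tilde D\|_F .$$

Here $2\nu p\sqrt n\|\tilde D\|_F\le2\sqrt2\,\nu\delta d\le d/64$. Comparing the two bounds yields

$$\sqrt d\sum_{u\in H}w_u\le32\nu\sum_{u\in H}\frac{w_u\rho_u}{\|Z_u\|}+C\|w\|\big(\|D\|_F+\sqrt h\big).$$

Taking $w_u=1$ gives $\sqrt{dh}\le\rho/(8\nu^2)+C\|D\|_F+C\sqrt h$. The last term is at most $\frac12\sqrt{dh}$, so absorbing it and squaring proves the first claim. Taking $w_u=\|Z_u\|^2$, for which $\|w\|\le\tau m$, proves the second. ∎

**Proof of Proposition 1.** By Lemma 2, (6) and $h\le m^2$,

$$\|Z-\bar Z\|_F^2\le\|D\|_F^2+4m^2\le C(f/d+m^2).$$

Choose $K=\sqrt2K_0$. Each heavy row then contributes $\|Z_u\|^2-\frac32K_0^2\ge\frac14\|Z_u\|^2$ to $\Phi$. So $m^2\le4\Phi$, which proves (1).

For (2), let $K$ be arbitrary in its range. Lemmas 2 and 3 give

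$$dh\le\frac{\rho^2}{8\nu^4}+\frac{Cb^2}{d}.\tag{7}$$

Insert this in the second bound of Lemma 2 and absorb $Cb^2/d$ to get

$$b^2\le C(\gamma^2+\rho^2+\sqrt d\,m\rho).\tag{8}$$

Substitute (8) back into (7), and use $\sqrt d\,m\rho\le\tau\sqrt{dh}\,\rho\le\tau(dh+\rho^2)$:

$$\nu^4dh\le\frac{\rho^2}8+\frac Cd(\gamma^2+\rho^2)+\frac{C\tau}d(\nu^4dh+\rho^2).$$

This is the step that requires $\tau\le cd$. It lets us make both $C/d$ and $C\tau/d$ at most $1/20$, so that

$$\nu^4dh\le\tfrac14(\rho^2+\gamma^2).\tag{9}$$

Summing (3) over $H$ now gives

$$2\sum_{u\in H}\langle Z_u,G_u\rangle+\gamma^2\ge\tfrac12(\rho^2+\gamma^2).\tag{10}$$

Let $\theta=1+\tau^2/d$. The second bound of Lemma 3, together with Lemma 2, (8) and (9), gives $dm^2\le C\theta(\rho^2+\gamma^2+\sqrt d\,m\rho)$. Hence $dm^2\le C\theta^2(\rho^2+\gamma^2)$. By (6) and (8), $f$ obeys the same bound. Therefore the left side of (10) is at least $c\theta^{-2}(f+dm^2)$.

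It remains to average over $K$. We have $\mathbb E\,m^2\ge\Phi$, and $(\nabla\Phi)_u=2\,\mathbb P(K<\|Z_u\|)Z_u$. So the average of the last inequality implies (2). ∎

## Appendix B. Convergence of Gradient Descent

**Proof of Theorem 1.** Assume $L>0$, and let $\theta=1+\tau^2/d$. By the hypotheses, we may assume $\tau\ge K_0$ and $32\eta d\tau^2\le1$.

*One step.* Suppose $\|Z\|_{2,\infty}\le2\tau$, and let $Z^+=Z-\eta G$. By (3), $\|G_u\|^2\le8d\tau^2\rho_u^2$, and so

$$\|Z_u^+\|^2\le\|Z_u\|^2-\eta\rho_u^2+2\nu^4\eta d+8\eta^2d\tau^2\rho_u^2\le\|Z_u\|^2+2\nu^4\eta d .\tag{11}$$

In particular, $\|Z^+\|_{2,\infty}\le3\tau$. On the convex set $\{\|Z\|_{2,\infty}\le3\tau\}$, (4) and (R1) give $\|\nabla^2f\|\le Cd\tau^2$. Hence

$$f(Z^+)\le f(Z)-\tfrac\eta2\|G\|_F^2.\tag{12}$$

*First phase.* Let $t_1$ be the first time at which $f\le\nu^2dL^2$. Put $\Delta=Z-Z^*$ and $S=\Delta_XV^T+U\Delta_Y^T$, so that $\|S\|_\Omega^2\le4\nu^2d\|\Delta\|_F^2$. By (4),

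$$\langle G,\Delta\rangle=\langle R,2R-S\rangle_\Omega\ge3f-2\nu^2d\|\Delta\|_F^2 .$$

When $\|Z\|_{2,\infty}\le2\tau$, we also have $\eta\|G\|_F^2\le32\eta d\tau^2f\le f$. Therefore

$$\|\Delta^+\|_F^2\le\|\Delta\|_F^2-5\eta f+4\eta\nu^2d\|\Delta\|_F^2 .$$

By induction and (11), all $t\le t_1$ satisfy

$$0\le\|\Delta_t\|_F^2\le L^2(1-\nu^2\eta dt),\qquad\|Z_t\|_{2,\infty}^2\le\tau^2+2\nu^2\le2\tau^2 .$$

In particular, $\eta dt_1\le1$.

Define $\Psi=\Phi+4f/d$ and $B=X^TX-Y^TY$. A row with $\|Z_u\|>K_0$ has $\|Z_u\|\le2\|\Delta_u\|$, so $\Psi_{t_1}\le8\nu^2L^2$. Since $U^TU=V^TV$, we also have $\|B_{t_1}\|\le CL\sqrt n$.

*Second phase.* We show by induction that for all $t\ge t_1$,

$$\|Z_t\|_{2,\infty}\le2\tau,\qquad\operatorname{dist}(Z_t,\mathcal S_{3/2})\le\delta\sqrt n.\tag{13}$$

This holds at $t_1$. Suppose it holds up to time $t$. The gradient of $\Phi$ is $10$-Lipschitz, and $5\eta\le1/d$. So (12) and Proposition 1, applied with row bound $2\tau$, give at each of these steps

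$$\Psi^+\le\Psi-\eta\big(\langle\nabla\Phi,G\rangle+\|G\|_F^2/d\big)\le(1-c\eta d/\theta^2)\Psi.\tag{14}$$

Let $T=\eta d(t+1-t_1)$. Every row satisfies $\|Z_u\|^2\le2K_0^2+\Phi(Z)$. Thus (11) and (14) give

$$\|Z_{t+1}\|_{2,\infty}^2\le\min\big\{2\tau^2+2\nu^4T,\ \ 2K_0^2+8\nu^2L^2e^{-cT/\theta^2}\big\}.$$

If $T\le\tau^2/\nu^4$, the first term is at most $4\tau^2$. Otherwise, use $\tau^2/\theta^2\ge\frac14\min\{\tau^2,d^2/\tau^2\}$. The hypothesis on $\tau$ then gives $cT/\theta^2\ge\ell+\log(8\nu^2)$, so the second term is at most $2K_0^2+\tau^2\le4\tau^2$. This proves the first half of (13) at time $t+1$.

For the second half, (1) provides $Z_Q^*\in\mathcal S_2$ with $\|Z_t-Z_Q^*\|_F\le C\sqrt{\Psi_t}\le CL$. We claim that $Z_Q^*\in\mathcal S_{3/2}$. Since $X^TG_X=G_Y^TY$, each step changes $B$ by exactly $\eta^2(G_X^TG_X-G_Y^TG_Y)$. Moreover, (12) gives

$$\sum_{k=t_1}^t\eta^2\|G_k\|_F^2\le2\eta\nu^2dL^2\le L^2 .\tag{15}$$

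Hence $\|B_t\|\le CL\sqrt n$, and consequently $\|Q^T\Sigma Q-Q^{-1}\Sigma Q^{-T}\|\le CL\sqrt n$. Evaluate this quadratic form at a right singular vector of $Q$ with singular value $\sigma$. Since $\Sigma\succeq nI$, we obtain $|\sigma^2-\sigma^{-2}|\le CL/\sqrt n\le1$. This forces $\sigma\in[2/3,3/2]$, proving the claim.

By (15), $\|Z_{t+1}-Z_t\|_F\le L$. So $\operatorname{dist}(Z_{t+1},\mathcal S_{3/2})\le CL\le\delta\sqrt n$, which completes the induction.

*Conclusion.* For $t\ge t_1$, (1) gives $\|X_tY_t^T-M\|_F\le C\sqrt{n\Psi_t}$. The stated rate follows from (14) and $\eta dt_1\le1$. For $t<t_1$, it follows from $\|\Delta_t\|_F\le L$. Finally, the iterates are bounded uniformly in $\eta$, so they converge to gradient flow on bounded time intervals as $\eta\to0$. Both bounds pass to the limit. ∎

## Appendix C. Spurious Valleys

Let $\epsilon=\sqrt{(\log n)/d}\ge d^{-1/2}$. By enlarging the constant in Assumption 2, we can make $\epsilon$ as small as needed. Assumption 3 gives $pd\le1$. For vectors and matrices, $O(\cdot)$ refers to the Frobenius norm unless stated otherwise.

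After changing the sign of the last columns of $U$ and $V$ if necessary, we have $U_{ir}=-\alpha$ with $\alpha\in[1,\nu]$. Let $N$ be the set of columns observed in row $i$. Put $q=(V_{jr})_{j\in N}$ and $y=(M_{ij})_{j\in N}$. A prime denotes the first $r-1$ coordinates, so $V_N'$ has rows $V_j'$ for $j\in N$. If $r=1$, all primed objects are absent. By (R1), (R3) and Assumption 3,

$$\begin{gathered}\|q\|^2=d+O(\epsilon d),\qquad\langle y,q\rangle=-\alpha d+O(\epsilon d),\qquad\|y\|=O(\sqrt d),\\ V_N'^Tq=O(\epsilon d),\qquad V_N'^TV_N'\succeq(2-O(\epsilon))\,dI .\end{gathered}\tag{16}$$

Write $x=X_i$, and let $W=(X_{-i};Y)$ collect the other rows. Then

$$f(Z)=g(W)+\tfrac12\|Y_Nx-y\|^2,$$

where $g$ is the loss on the set $\Omega'$ of edges not incident to $i$. Call the entries $Y_{jr}$ with $j\in N$ *special*. Let $W^*=(U_{-i};V)$, and let $W^0$ be $W^*$ with its special entries set to zero.

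**Lemma 4.** *Let $\epsilon\le\zeta\le1$ and $\|W-W^0\|_F\le\zeta\sqrt d$. Then $\|\nabla^2g(W)\|=O(d)$ and*

$$\nabla g(W)=d(W^0-W^*)+O(\zeta d^{3/2}).$$

*Moreover, if $\dot W=(\dot X;\dot Y)$ satisfies $U_{-i}^T\dot X=0$, then*

$$\nabla^2g(W)[\dot W,\dot W]=p\operatorname{tr}(\dot W\Sigma\dot W^T)+O(\zeta d)\|\dot W\|_F^2 .$$

*Proof.* By (R2), the submatrix of $A$ on the columns $N$ has operator norm at most $C_0\sqrt d+p\sqrt{2nd}=O(\sqrt d)$. At $W^0$, the sampled residual has entries $-A_{kj}U_{kr}q_j$ for $k\ne i$ and $j\in N$, and is zero elsewhere. Its operator norm is therefore $O(\sqrt d)$.

It follows that $\nabla_Xg(W^0)=O(d)$. By (R3), row $j\in N$ of $\nabla_Yg(W^0)$ is

$$-q_j\sum_{k\sim j,\,k\ne i}U_kU_k^Te_r=-dq_je_r+O(\epsilon d|q_j|),$$

and its other rows vanish. This proves the gradient formula at $W^0$.

Next consider the two terms of the Hessian in (4). Moving from $W^0$ to $W$ changes the sampled residual by $O(\zeta d)$. Its operator norm is thus $O(\zeta d)$, and the second term is $O(\zeta d)\|\dot W\|_F^2$.

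For every vertex $u\ne i$, (R4) gives

$$\sum_{v\sim u,\,v\ne i}\|W_v-W_v^*\|^2\le2\zeta^2d+O(\log n)=O(\zeta^2d).$$

So the square root of the first term differs from $\|\dot XV^T+U_{-i}\dot Y^T\|_{\Omega'}$ by $O(\zeta\sqrt d)\|\dot W\|_F$. By (R3) and Lemma 7,

$$\|\dot XV^T+U_{-i}\dot Y^T\|_{\Omega'}^2=p\operatorname{tr}(\dot W\Sigma\dot W^T)+2p\langle\dot XV^T,U_{-i}\dot Y^T\rangle+O(\epsilon d)\|\dot W\|_F^2 .$$

This is always $O(d)\|\dot W\|_F^2$, and the inner product vanishes when $U_{-i}^T\dot X=0$. Both Hessian claims follow. Integrating the Hessian bound from $W^0$ to $W$ gives the gradient formula. ∎

**Coordinates at infinity.** We first remove the freedom in the choice of factorization. Let $\mathcal T=\{Z:U_{-i}^T(X_{-i}-U_{-i})=0\}$. On the open set $\mathcal O$ where $U_{-i}^TX_{-i}$ is invertible, define

$$\pi(Z)=(XQ;YQ^{-T}),\qquad Q=(U_{-i}^TX_{-i})^{-1}U_{-i}^TU_{-i}.$$

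The map $\pi$ is a smooth retraction onto $\mathcal T$ that preserves $XY^T$. Consequently, $Z\in\mathcal O$ is stationary for $f$ if and only if $\pi(Z)$ is stationary for the restriction of $f$ to $\mathcal T$.

We parametrize the part of $\mathcal T$ with $x_r>0$ by $s>0$ and $\xi=(a,w,E)$, through

$$x=\frac{(a,1)}{s},\qquad Y_{jr}=s(y_j+w_j)-\langle a,Y_j'\rangle\quad(j\in N).$$

Here $a\in\mathbb R^{r-1}$ and $w\in\mathbb R^N$, while $E$ is the displacement of the non-special entries of $W$ from $W^0$, subject to $U_{-i}^TE_X=0$. Then $Y_Nx-y=w$, and the loss becomes

$$F(s,\xi)=g(W(s,\xi))+\tfrac12\|w\|^2 .$$

This is a polynomial, so it extends to $s=0$. We measure $\xi$ in the norm $|\xi|^2=d^2\|a\|^2+\|w\|^2+d\|E\|_F^2$.

**Lemma 5.** *There is $\beta>0$, depending only on $\nu$, such that the following hold for $0\le s\le2\alpha/d$ and $|\xi|\le\beta d$.*

*(i) We have $F\ge cd^2$. The second derivative of $F(s,\cdot)$ in any direction $\dot\xi$ lies between $\frac12|\dot\xi|^2$ and $C|\dot\xi|^2$.*

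*(ii) The minimizer $\xi(s)$ of $F(s,\cdot)$ on this ball satisfies $|\xi(s)|=O(\epsilon d)\le\beta d/2$. The function $\psi(s)=F(s,\xi(s))$ is continuously differentiable, with*

$$\psi'(s)=d^2\big(\alpha-sd+O(\epsilon)\big).$$

*Proof.* Put $\zeta=\epsilon+|\xi|/d$. The parametrization gives $W-W^0=O(\zeta\sqrt d)$, so Lemma 4 applies when $\beta$ and $\epsilon$ are small. Let $\lambda\in\mathbb R^N$ consist of the special entries of $\nabla g(W)$. Then

$$\lambda=-dq+O(\zeta d^{3/2}),\qquad\|\lambda\|=(1+O(\zeta))\,d^{3/2}.\tag{17}$$

The second inequality in (3), applied to $g$, gives $\|\nabla g\|_F^2=O(d)\,g$. Hence $F\ge g\ge cd^2$.

Along a direction $\dot\xi=(\dot a,\dot w,\dot E)$, the special entries have velocity

$$s\dot w-Y_N'\dot a-\dot Y_N'a=-V_N'\dot a+O(\zeta|\dot\xi|/\sqrt d)\tag{18}$$

and acceleration $-2\dot Y_N'\dot a$. In particular, $\dot W=O(|\dot\xi|/\sqrt d)$. The second derivative is

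$$\ddot F=\nabla^2g[\dot W,\dot W]+\|\dot w\|^2-2\langle\lambda,\dot Y_N'\dot a\rangle,$$

which is $O(|\dot\xi|^2)$. For the lower bound, recall that $p\sigma_r=d$ and $p\sigma_k\ge2d$ for $k<r$. Lemma 4, (16) and (18) give

$$\nabla^2g[\dot W,\dot W]\ge d\|\dot E\|_F^2+d\|\dot Y_N'\|_F^2+2d^2\|\dot a\|^2-O(\zeta)|\dot\xi|^2 .$$

By (17),

$$2|\langle\lambda,\dot Y_N'\dot a\rangle|\le d\|\dot Y_N'\|_F^2+d^2\|\dot a\|^2+O(\zeta)|\dot\xi|^2 .$$

Thus $\ddot F\ge(1-O(\zeta))|\dot\xi|^2$. Fixing $\beta$ small proves (i).

At $\xi=0$ we have $\zeta=\epsilon$. Lemma 4, (18) and (16) show that the first derivative there is

$$\dot F=d\langle q,V_N'\dot a\rangle+O(\epsilon d)|\dot\xi|=O(\epsilon d)|\dot\xi| .$$

Strong convexity gives $|\xi(s)|=O(\epsilon d)$, so the minimizer is interior when $\epsilon$ is small. By the implicit function theorem, it is smooth in $s$. Stationarity in $w$ reads $w=-s\lambda$. Therefore

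$$\psi'(s)=\partial_sF=\langle\lambda,y+w\rangle=\langle\lambda,y\rangle-s\|\lambda\|^2 .$$

Now apply (16) and (17) with $\zeta=O(\epsilon)$. ∎

**Proof of Theorem 3.** Put $s_0=\alpha/(4d)$ and $s_1=\alpha/(2d)$. By Lemma 5, $\psi'>0$ on $[0,s_1]$ and $\psi'(2\alpha/d)<0$. Any point in the domain of Lemma 5 with $s\ge s_0$ has $\|x\|=O(d)$ and $W-W^*=O(\sqrt d)$. It therefore lies within distance $Cd$ of $Z^*$.

(a) Choose $s_*\in(s_1,2\alpha/d)$ with $\psi'(s_*)=0$. All partial derivatives of $F$ vanish at $(s_*,\xi(s_*))$. This gives a stationary point of $f$, and its loss is at least $cd^2$.

(b) We have $F(s_1,\xi)\ge\psi(s_1)$ whenever $|\xi|\le\beta d$. For $0\le s\le s_1$ and $|\xi|=\beta d$, strong convexity gives

$$F(s,\xi)\ge\psi(s)+\frac{\beta^2d^2}{16}\ge\psi(s_1)-O(d)+\frac{\beta^2d^2}{16}\ge\psi(s_1)+\frac{\beta^2d^2}{32}.\tag{19}$$

Let $\mathcal V$ consist of all $Z\in\mathcal O$ such that $f(Z)<\psi(s_1)$ and $\pi(Z)$ has coordinates with $0<s<s_1$ and $|\xi|<\beta d$. This set is open, and $f\ge cd^2$ on it. It contains the point $Z^\dagger\in\mathcal T$ with coordinates $(s_0,\xi(s_0))$.

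We claim that $\mathcal V$ is also closed relative to $\{f<\psi(s_1)\}$. Suppose $Z_k\in\mathcal V$ converges to $Z$, with $f(Z)<\psi(s_1)$. Along a subsequence, the coordinates converge to some $(s,\xi)$. Write $W(s,\xi)=(\hat X;\hat Y)$. Since $\pi$ preserves products,

$$U_{-i}^TX_{-i}Y^T=U_{-i}^TU_{-i}\hat Y^T .$$

The right side has rank $r$, because $\hat Y-V=O(\sqrt d)$ and $n\ge d^2$. Hence $Z\in\mathcal O$ and $\pi(Z_k)\to\pi(Z)$, which rules out $s=0$. The inequality $F(s,\xi)=f(Z)<\psi(s_1)$ rules out $s=s_1$ and $|\xi|=\beta d$. So $Z\in\mathcal V$. By connectedness, no descent path leaves $\mathcal V$.

A stationary point in $\mathcal V$ would have $\xi=\xi(s)$ and $\psi'(s)=0$ for some $s<s_1$, which is impossible. Gradient flow exists for all time, since $\int\|\dot Z\|_F^2\le f(Z_0)$. Any limit point of a flow started in $\mathcal V$ would be stationary and, by the claim, would lie in $\mathcal V$. So there is no limit point, and $\|Z(t)\|_F\to\infty$. ∎

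**Proof of Theorem 4.** Let $\omega=8d/\alpha$, so that the flow starts from $x=\omega e_r$ and $W=W^*$. The distance bound is immediate, and $f(Z_0)=O(d^3)$. We write $\tilde O$ to hide powers of $\log d$.

*Fast phase.* Let $T=4(\log d)/\omega^2$. For $t\le T$,

$$\|Z(t)-Z_0\|_F\le\sqrt{Tf(Z_0)}=\tilde O(\sqrt d).$$

Hence $x=\omega e_r+\tilde O(\sqrt d)$ and $g=\tilde O(d^2)$. By (3), $\nabla g=\tilde O(d^{3/2})$. Also, $w=Y_Nx-y$ satisfies $\|w\|^2\le2f(Z_0)=O(d^3)$.

The non-special entries of $W$ have total speed at most $\|\nabla g\|_F+\|w\|\|x'\|=\tilde O(d^2)$. They therefore move by $\tilde O(1)$ up to time $T$. The vector $w$ evolves by

$$\dot w=-\big(\|x\|^2I+Y_NY_N^T\big)w-(\nabla_{Y_N}g)\,x .$$

Since $\omega/2\le\|x\|\le2\omega$, this gives $\|w(T)\|\le e^{-\omega^2T/4}\|w(0)\|+\tilde O(\sqrt d)=\tilde O(\sqrt d)$.

At time $T$, the matrix in the definition of $\pi$ is $Q=I+\tilde O(n^{-1/2})$. So $\pi$ moves $Z(T)$ by $\tilde O(1)$, and it leaves $w$ unchanged. The coordinates of $\pi(Z(T))$ thus satisfy $s\le s_0$ and $|\xi|=\tilde O(\sqrt d)\le d^{2/3}$. With $\epsilon_1=\epsilon+d^{-1/3}$, Lemma 5 yields

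$$f(Z(T))\le\psi(s_0)+O(\epsilon_1^2d^2).\tag{20}$$

*Slow phase.* Fix a small constant $c_1$. Run the flow from time $T$ until either $f\le\frac12(\psi(s_0)+\psi(s_1))$ or $\|Z-Z(T)\|_F=c_1d$.

During this time, $d\le\sqrt n$ ensures that $Z\in\mathcal O$ and $Q=I+O(c_1)$. Row $i$ of $\pi(Z)$ is then $\omega e_r+O(c_1d)$, so $1/(2\omega)\le s\le2/\omega=s_0$. By (19) and (20), $|\xi|$ cannot reach $\beta d$.

A perturbation $\dot\xi$ moves $\pi(Z)$ at speed at most $\|\dot a\|/s+\|\dot W\|_F=O(|\dot\xi|)$. Also, $\|\nabla f(\pi(Z))\|_F=O(\|\nabla f(Z)\|_F)$, since $Q$ is close to $I$. Strong convexity in $\xi$ therefore gives

$$f(Z)-\psi(s_0)\le F(s,\xi)-\psi(s)\le C\|\nabla f(Z)\|_F^2 .$$

The left side is bounded away from zero during this phase, so the phase ends in finite time. The same inequality gives $\frac{\mathrm d}{\mathrm dt}\sqrt{f-\psi(s_0)}\le-c\|\dot Z\|_F$. By (20), the path has length $O(\epsilon_1d)<c_1d$. Hence the phase ends through the first condition, at a point of $\mathcal V$. Theorem 3(b) completes the proof. ∎

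**Proof of Corollary 3.** Write $Z^\dagger=(X^\dagger;Y^\dagger)$, so that $Y^\dagger-V=O(\sqrt d)$. The loss is convex in each factor. Hence the segment from any point to its exact block update is a descent path. The first update depends only on $Y^\dagger$, so it can be regarded as an update from $Z^\dagger$. All iterates therefore lie in $\mathcal V$.

For the row bound, note that varying $w$ and $E_Y$ varies $Y$ freely. So $\nabla_Yf(Z^\dagger)=0$, and each $Y_j^\dagger$ is a least-squares fit. It follows that

$$\sum_{k\sim j}\langle X_k^\dagger,Y_j^\dagger\rangle^2\le\sum_{k\sim j}M_{kj}^2\le2d\nu^4 .$$

By (R3) and $X^\dagger_{-i}-U_{-i}=O(\epsilon\sqrt d)$, the left side is at least $\frac d4\|Y_j^\dagger\|^2$. ∎

## Appendix D. Regularity Conditions

**Proof of Proposition 2.** Take any row $i$, with neighbor set $N$. Let $Z=Z^*+\Delta$, where $\Delta_i=te_r$, $\Delta_j=-\frac23V_{jr}e_r$ for $j\in N$, and all other rows of $\Delta$ vanish.

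By (4), an edge $(i,j)$ contributes $-\frac19(t^2-4U_{ir}^2)V_{jr}^2$ to $\langle\nabla f(Z),\Delta\rangle$. At most $4d^2$ other edges have a nonzero residual, and each contributes at most $\nu^4$. By (R3), $\sum_{j\in N}V_{jr}^2\ge d/2$. So $t=C\sqrt d$ gives $\langle\nabla f(Z),\Delta\rangle\le-d^2$.

For this $t$, we also have

$$\sum_u\|G_u\|\le\sum_{uv\in\Omega}|R_{uv}|(\|Z_u\|+\|Z_v\|)=O(d^2).$$

If $\|Z_Q^*-Z^*\|_F\le c\sqrt n$, then $\|Q-I\|\le c$ and $\|Q^{-1}-I\|\le c$, so $\|Z_Q^*-Z^*\|_{2,\infty}\le c\nu$. For small $c$, replacing $Z^*$ by $Z_Q^*$ thus changes the inner product by less than $d^2$. ∎

## Appendix E. Useful Lemmas

**Lemma 6.** *If $C_0$ is a large enough absolute constant and $d\ge C_0^2\nu^2\log n$, then $\Omega$ is regular with probability at least $1-n^{-10}$.*

*Proof.* Properties (R1) and (R4) follow from Chernoff bounds for binomial variables with means $d$ and $pd$.

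For (R2), we use Theorem 5.2 of Lei and Rinaldo (2015). Consider a graph on $k$ vertices with independent edges of probability at most $d'/k$, where $d'\ge\log k$. For each fixed $a>0$, its adjacency matrix is within $C(a)\sqrt{d'}$ of its mean in operator norm, with probability at least $1-k^{-a}$. Apply this with $k=2n$ and $d'=2d$.

For (R3), the matrices $A_{ij}\Sigma^{-1/2}V_jV_j^T\Sigma^{-1/2}$, for $j\in[n]$, are independent and positive semidefinite. They have norm at most $\nu^2/n$, and their sum has mean $pI$. By the matrix Chernoff inequality (Tropp 2012, Theorem 1.1), the sum deviates from $pI$ by more than $\epsilon_0p$ with probability at most $2r\exp(-\epsilon_0^2d/(3\nu^2))$. Columns are handled in the same way, and a union bound finishes the proof. ∎

**Lemma 7** (Bhojanapalli and Jain 2014, Chen and Li 2019). *Under (R2), all vectors $a_i,\hat a_i,b_j,\hat b_j\in\mathbb R^r$ satisfy*

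$$\Big|\sum_{i,j}(A_{ij}-p)\langle a_i,b_j\rangle\langle\hat a_i,\hat b_j\rangle\Big|\le C_0\sqrt d\,\Big(\sum_i\|a_i\|^2\|\hat a_i\|^2\Big)^{1/2}\Big(\sum_j\|b_j\|^2\|\hat b_j\|^2\Big)^{1/2}.$$

*Proof.* Let $P_1$ and $P_2$ have rows $a_i\otimes\hat a_i$ and $b_j\otimes\hat b_j$. The sum equals $\langle P_1,(A-p\mathbf 1\mathbf 1^T)P_2\rangle$, whose absolute value is at most $C_0\sqrt d\,\|P_1\|_F\|P_2\|_F$. ∎
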